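# Learning a Stable Policy from a Single Trajectory in Countable Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for learning an average-reward policy from one trajectory of a behavior policy require the trajectory to visit every recurrent state. In a queueing network it never does, and the mixing time, bias span and concentrability coefficient can all be infinite. We give a polynomial-time method for countable MDPs that returns a stable stationary policy together with a certified lower bound on its gain. To come within $\varepsilon$ of a target policy, it needs a trajectory of length
$$\widetilde O\Big(SC\Big[\frac{H^{1/\theta}}{\varepsilon^2}+\Big(\frac{H+C\tau}{\varepsilon}\Big)^{1/\theta}\Big]\Big).$$
Here $S$ is an effective number of states, and $\tau$ and $H$ are the typical sizes of the behavior's mixing time and the target's bias. The stationary distributions $\nu$ of the target and $d$ of the behavior need only satisfy $\nu(B)\le(C\,d(B))^\theta$ for all sets $B$. For $H\le C\tau$ we prove a matching lower bound. The coverage condition holds automatically when both policies are geometrically stable and the behavior randomizes its actions. For queueing networks with unbounded costs, this gives excess cost $\widetilde O(n^{-\min\{\theta,1/2\}})$ from $n$ transitions, with no Lyapunov function or problem-dependent constant as input.

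## 1 Introduction

The average-reward criterion is meant for systems that run indefinitely, and often the only data from such a system are a log of its past operation. Lee, Ryu and Aggarwal [1] showed that one log suffices in a finite weakly communicating MDP. Their method lists the recurrent states and then waits for fresh samples from all of them, so its cost involves the cover time and the smallest stationary probability. Neither is usable in an infinite MDP. There, a learned policy eventually reaches states that are absent from the log, and a mistake at those states can destroy its stability.

**Contribution.** We determine the trajectory length needed when the state space cannot be covered (see Table 1). Our method, PVID, attains the bound in the abstract simultaneously for all target policies, without knowing $S,C,\theta$ or $H$ (Theorem 3.2). The bound is optimal up to logarithms for $H\le C\tau$ (Theorem 4.1). In particular, the exponent of $1/\varepsilon$ is $2$ for $\theta\ge1/2$ and $1/\theta$ for smaller $\theta$. We also show that stability implies coverage (Lemma 2.2), which gives a guarantee for queueing networks with no coverage assumption (Theorem 3.3). In finite MDPs, our bound is linear in the span and involves neither the cover time nor the smallest stationary probability. Unlike the methods of [1], PVID stores its samples.

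| Work | States | Data | Coverage needed | Complexity, up to logarithms |
|---|---|---|---|---|
| Lee et al. [1] | finite | one behavior trajectory | every recurrent pair | $t_{\rm hit}+t_{\rm cov}H/\varepsilon+H^2/(d_{\min}\varepsilon^2)$ |
| Zurek et al. [2] | finite | independent samples | $\theta=1$, and data at every state | $SCH/\varepsilon^2$, plus $T_{\rm hit}^2$ per state |
| This work | countable | one behavior trajectory | any $\theta\in(0,1]$ | $SC[H^{1/\theta}/\varepsilon^2+((H+C\tau)/\varepsilon)^{1/\theta}]$ |

Table 1: Learning an average-reward policy from logged data. In the first two rows $H$ is a bias span, and $T_{\rm hit}$ is the policy hitting radius of [2].

### 1.1 Prior works

**Finite average-reward MDPs.** With a generative model, the optimal complexity is $\widetilde\Theta(|\mathcal S||\mathcal A|H/\varepsilon^2)$ [3]. The works [4, 5] treat one trajectory controlled by the learner, with bounds that involve the diameter.

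**Offline learning.** Pessimism gives optimal rates under single-policy concentrability in discounted MDPs [6, 7]. For average reward, [2] shows that covering the target's stationary distribution is not enough for general datasets. We show that it is enough when the data come from a known stable policy. Reverting to a baseline where data are scarce is the idea of SPIBB [8] and RL-QN [9]. Our sample splitting is in the spirit of [7], our leave-one-out argument follows [10], and our monotone variance penalty is related to that of [11].

**Infinite state spaces.** Earlier work studies stabilization [12], Bayesian learning of parametric models [13], and natural policy gradient under drift conditions [14]. The work [15] gives minimax rates for competing with policies that obey a prescribed Lyapunov drift condition. No such condition is given to our learner. For evaluating a fixed policy, [16] found a change of rate when the density ratio ceases to be square integrable, and the exponent in Lemma 2.2 comes from the trade-off used in [17].

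### 1.2 Preliminaries and notations

**Average reward.** The state space $\mathcal S$ is finite or countable and the action space $\mathcal A$ is finite. The kernel $P$ is unknown and the reward $r(s,a)\in[0,1]$ is known. Policies are stationary and may be randomized. The gain is
$$J^\pi(s)=\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi_s\sum_{t<T}r(s_t,a_t).$$
We write $P_{sa}h$ and $V_{sa}(h)$ for the mean and variance of $h(s')$ when $s'\sim P(\cdot\,|\,s,a)$. Let $T_B=\inf\{t\ge0:s_t\in B\}$ and $T_o^+=\inf\{t\ge1:s_t=o\}$. The letter $c$ denotes absolute constants.

**Behavior policy.** The data are $n$ consecutive transitions under a known policy $\pi_b$, with state kernel $P_b$. This chain has one recurrent class $\mathcal R$, which is positive recurrent and is reached almost surely. Its stationary distribution is $d$, and $d(s,a)=d(s)\pi_b(a|s)$. Expectations without a superscript refer to $\pi_b$. We add an action $\bot$, called *deferring*, which draws an action from $\pi_b$. Thus $P_{s\bot}=P_b(s,\cdot)$, $r(s,\bot)=\sum_a\pi_b(a|s)r(s,a)$ and $d(s,\bot)=d(s)$.

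Define the mixing time from $s$ and the effective number of states by
$$W(s)=\sup_{m\ge1}\sup_{B\subseteq\mathcal S}\Big|\sum_{t<m}\big(P_b^t(s,B)-d(B)\big)\Big|,\qquad S_n=\sum_s\min\{1,nd(s)\}.$$

**Assumption 1.** The number $\tau\ge1$ satisfies $\mathbb E_d\,e^{W/\tau}\le3$.

The function $W$ may be unbounded and the chain may be periodic. For a failure probability $\delta\in(0,1)$, put $\iota=\log(3n/\delta)$. Assumption 1 gives
$$W\le\tau\iota\ \text{ on }\{d\ge1/n\},\quad d(W>\tau\iota)\le\tfrac1n,\quad \mathbb E_dW\le\tau\iota,\quad \mathbb E_d(W-x)_+\le3\tau e^{-x/\tau}.\tag{1}$$
The definition of $S_n$ gives $1\le S_n\le\min\{n,|\mathcal R|\}$ and
$$\sum_s\min\{d(s),x\}\le xS_n\qquad(x\ge1/n).\tag{2}$$

**Target policies.** Let $\pi$ be a deterministic policy with a stationary state-action distribution $\nu$, and let $J_\nu=\mathbb E_\nu r$. For $C,H\ge1$ and $\theta\in(0,1]$, we call it a *$(C,\theta,H)$-target* if

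1. $\nu(B)\le(C\,d(B))^\theta$ for all $B\subseteq\mathcal S\times\mathcal A$, and
2. some function $u$ satisfies $r(s,a)+P_{sa}u-u(s)=J_\nu$ on the support of $\nu$, and $\mathbb E_\nu e^{|u|/H}\le3$.

The case $\theta=1$ is single-policy concentrability. Condition 2 holds whenever the bias has span at most $H$ on the support of $\nu$. Integrating condition 1 over level sets and using Jensen's inequality gives
$$\mathbb E_\nu f\le(C\,\mathbb E_df)^\theta\qquad\text{for all }f:\mathcal S\times\mathcal A\to[0,1].\tag{3}$$

## 2 A Single Trajectory in Countable MDPs

This section collects the properties of the behavior chain that we need. Proofs are in Appendix A.

### 2.1 Stability implies coverage

**Lemma 2.1.** (a) For finite nonempty $B\subseteq\mathcal R$, $\;d(B)\,\mathbb E_sT_B\le W(s)+\max_BW$.

(b) For $o\in\mathcal R$, $\;W(s)\le\mathbb E_sT_o+\mathbb E_dT_o$.

A policy $\pi$ is *geometrically stable at $o$*, with exponent $\lambda>0$, if $\mathbb E^\pi_oe^{\lambda T_o^+}<\infty$. The analysis of [1] rests on the fact that, in a finite weakly communicating MDP, a fully randomized policy keeps visiting every state that is recurrent under some policy. The next lemma is a quantitative version for infinite MDPs.

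**Lemma 2.2.** Suppose $\pi_b(a|s)\ge\alpha>0$ for all $s,a$, and $\pi_b$ is geometrically stable at $o$. Then Assumption 1 holds for some finite $\tau$. Every deterministic policy that is geometrically stable at $o$ with exponent $\lambda$ is a $(C,\theta,H)$-target with
$$\theta=\frac{\lambda}{\lambda+\log(1/\alpha)},$$
where $C$ and $H$ are finite and do not depend on $r$.

### 2.2 Replacing the cover time

Visits to rare states come in clusters, so a state can be missed even when $nd(s)$ is large. However, the reliably visited states contain a set whose boundary is rarely crossed.

**Lemma 2.3.** For each integer $1\le b\le n/2$ there is a set $G\subseteq\mathcal R$ such that

1. $d\ge1/n$ on $G$, and hence $|G|\le S_n$;
2. for each $s\in G$, a stationary run of $b$ steps visits $s$ at least $bd(s)/2$ times with probability at least $3/4$;
3. $\sum_{s\notin G}d(s)P_b(s,G)\le400S_n/b$;
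4. $d(G^c)\le800\tau\iota S_n/b$.

Item 3 contains no factor $\tau$, which is needed for the optimal rate. It is a non-reversible analogue of clustering a graph by effective resistance [18].

### 2.3 Independent samples without covering

Set $k=\lceil8\iota\rceil$, $b=\lfloor n/(8k)\rfloor$ and $g=\lfloor b/k\rfloor$. Fix the set $G$ of Lemma 2.3 for this $b$.

> **Algorithm 1: SAMPLE**
> 1. Mark $4k$ successive blocks of $b$ transitions in the trajectory. Before each block leave a gap whose length is a sum of $k$ independent uniform variables on $\{0,\dots,g-1\}$.
> 2. Let the *quota* $m(s)$ be the $k$-th largest of the visit counts of $s$ in the first $2k$ blocks.
> 3. For each $s$, keep the first $m(s)$ transitions out of $s$ that occur after block $2k$.

**Lemma 2.4.** Let $s_0\sim d$ and $n\ge c\tau\iota^3$ for a large enough $c$. With probability at least $1-\delta/2$, all quotas are filled, $m(s)\le8bd(s)$ for all $s$, and $m(s)\ge bd(s)/2$ for all $s\in G$.

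As in [1], independence comes from the strong Markov property.

**Fact 1.** The trajectory after block $2k$ can be generated from independent stacks, one for each state. The stack at $s$ contains i.i.d. pairs $(a,s')$ with law $\pi_b(a|s)P(s'|s,a)$, and each visit to $s$ uses its next entry.

The quotas are independent of the stacks. When all quotas are filled, SAMPLE returns the first $m(s)$ entries of each stack.

## 3 Pessimistic Value Iteration with Deferral

### 3.1 Framework overview

Deferring at unseen states does not by itself keep a policy safe. The behavior's way back passes through seen states, where the learned actions may push the process out again. PVID therefore overrides $\pi_b$ only where the certified value is large enough to pay for a complete return.

Set $\beta=40\iota$ and $L=\lceil256\tau\iota\rceil$. Let $\mathcal S_0=\{s:m(s)>0\}$, which has at most $n$ elements. At $s\in\mathcal S_0$, an action is *available* if $\pi_b(a|s)\ge1/n$ and it occurs among the kept transitions. The action $\bot$ is always available and uses all $m(s)$ transitions.

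Fix a ceiling $R$ and a candidate gain $\rho$. For an available action with $N$ samples and a function $h:\mathcal S\to[0,R]$, let $\widehat P_{sa}h$ and $\widehat V_{sa}(h)$ be the mean and variance under the empirical distribution. Define
$$\underline P_{sa}h=\max_{0<\lambda\le1/(2R)}\Big\{\widehat P_{sa}h-\lambda\widehat V_{sa}(h)-\frac{\beta}{\lambda N}\Big\},\qquad \hat q_h(s,a)=r(s,a)-\rho+\underline P_{sa}h.$$
For fixed $\lambda$, the derivative in the sample value $x_i$ is $(1-2\lambda(x_i-\bar x))/N$. These derivatives are nonnegative and sum to one. Hence $\underline P_{sa}$ is monotone and $1$-Lipschitz in the supremum norm.

An available action is *admissible* if it is $\bot$ or if $\hat q_h(s,a)\ge L$. For $s\in\mathcal S_0$, let $\widehat{\mathbf T}h(s)$ be the largest admissible $\hat q_h(s,a)$, clipped to $[0,R]$ and rounded down to a multiple of $1/n$. Off $\mathcal S_0$, let $\widehat{\mathbf T}h=0$.

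> **Algorithm 2: PVID$(\tau,\delta)$**
> 1. Run SAMPLE.
> 2. For each power of two $R\in[L,n]$ and each $\rho\in\{0,1/n,\dots,1\}$:
>    - Iterate $\widehat{\mathbf T}$ from $R\mathbf 1_{\mathcal S_0}$ until it reaches a fixed point $\hat h$.
>    - Let $K=\{\hat h\ge L\}$. Accept $(R,\rho)$ if $\sum_{s\in K}m(s)\ge b/4$.
> 3. Take an accepted pair with the largest $\rho$ and set $\hat\rho=\rho$. Let $\hat\pi$ play a best admissible action on $K$ and defer elsewhere.
> 4. Output $(\hat\pi,\hat\rho)$. If a quota is unfilled or no pair is accepted, output $(\pi_b,0)$.

The operator $\widehat{\mathbf T}$ is monotone. Its iterates therefore decrease, and they stop after at most $n^3$ sweeps. The limit $\hat h$ dominates every $h:\mathcal S\to[0,R]$ with $h\le\widehat{\mathbf T}h$.

### 3.2 Finite sample complexity for countable MDPs

In this subsection Assumption 1 holds, $s_0\sim d$, and $n\ge c\tau\iota^3$. Appendix B.1 defines an event $\mathcal E$ of probability at least $1-\delta$. We first show that the output is certified and stable.

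**Proposition 3.1.** On $\mathcal E$, $J^{\hat\pi}(s)\ge\hat\rho-1/n$ for every $s\in\mathcal S$. Moreover, if $\hat\pi$ is started at $s\in\mathcal R$, the law of $(s_t,a_t)$ is at most $\max\{n^2,1/d(s)\}\cdot d$ at every time $t$.

Our main result shows that the certificate is competitive with every target.

**Theorem 3.2.** On $\mathcal E$, every $(C,\theta,H)$-target and every $s\in\mathcal S$ satisfy
$$J_\nu-J^{\hat\pi}(s)\le J_\nu-\hat\rho+\frac1n\le c\,2^{1/\theta}\iota^3\left[\sqrt{\frac{H^{1/\theta}CS_n}{n}}+(H+C\tau)\Big(\frac{CS_n}{n}\Big)^{\theta}\right].$$
In particular, for fixed $\theta$ and $S_n\le S$, accuracy $\varepsilon$ is reached with
$$n=\widetilde O\Big(SC\Big[\frac{H^{1/\theta}}{\varepsilon^2}+\Big(\frac{H+C\tau}{\varepsilon}\Big)^{1/\theta}\Big]\Big).$$

The main difficulty is that the threshold can cascade. Losing an admissible action lowers a value, which can make further actions inadmissible. The proof expresses the total loss as the local time of the value function at the threshold. Deferring is always admissible, so the value is nearly a supermartingale under $\pi_b$, and its local time under $d$ is small. Inequality (3) transfers this bound to the target.

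**Other initial states.** If $s_0\in\mathcal R$ is fixed, the failure probability is at most $\delta/d(s_0)$. For arbitrary $s_0$, only the law of the state after the first gap matters. That law is within $W(s_0)/g$ of $d$ in total variation. It is also within $(2\sup W/g)^k$, by Dobrushin's contraction bound.

**Finite MDPs.** In the setting of [1], take $\tau=\max\{1,\max_{\mathcal R}W\}$. This is at most twice the cover time by Lemma 2.1(b), and at most twice the usual mixing time. Also $\sup W\le t_{\rm hit}+\tau$, where $t_{\rm hit}=\max_s\mathbb E_sT_{\mathcal R}$. A policy greedy for $Q^\star$ is a target with $\theta=1$, $C=\max\nu/d$ and $H=\max\{1,\|Q^\star\|_{\rm sp}\}$. From any initial state, PVID therefore finds an $\varepsilon$-optimal policy with
$$n=\widetilde O\big(t_{\rm hit}+|\mathcal R|CH/\varepsilon^2+|\mathcal R|C^2\tau/\varepsilon\big).$$
This does not improve on [1] for every instance. However, $t_{\rm cov}$ and $1/d_{\min}$ can be arbitrarily large while all the parameters above stay fixed.

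### 3.3 Without prior knowledge for queueing networks

By a *queueing network* we mean an MDP on a subset of $\mathbb N^p$ containing $0$, with uniformly bounded jumps. It has a known cost $\ell(s,a)\ge0$ of polynomial growth in $\|s\|$. We assume no parametric form for the kernel and keep only the states reachable from $0$. Let
$$\bar\ell(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi_0\sum_{t<T}\ell(s_t,a_t).$$

**Theorem 3.3.** In a queueing network, let $\pi_b\ge\alpha>0$ be geometrically stable at $0$, and start the trajectory at $0$. Put $B_n=1+\max\{\ell(s,a):\|s\|\le\log^2n\}$. Run PVID$(\log n,n^{-2})$ with reward $r=1-\min\{\ell,B_n\}/B_n$.

Let $\pi^\star$ be any deterministic policy that is geometrically stable at $0$. Let $\theta$ be any exponent for which its stationary distribution satisfies condition 1 with finite $C$; one exists by Lemma 2.2. For all sufficiently large $n$, with probability at least $1-1/n$,
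$$\bar\ell(\hat\pi)\le\bar\ell(\pi^\star)+\widetilde O\big(n^{-\min\{\theta,1/2\}}\big),$$
and $\sup_t\mathbb E_0^{\hat\pi}e^{\lambda\|s_t\|}<\infty$ for some $\lambda>0$. The hidden factors depend on the instance and are polylogarithmic in $n$.

For example, suppose a single queue has $d(x)\asymp\varrho_b^x$ and $\nu(x)\asymp\varrho_\star^x$. Then we may take $\theta=\min\{1,\log\varrho_\star/\log\varrho_b\}$. Concentrability is infinite once $\varrho_\star>\varrho_b$, yet the rate remains $n^{-1/2}$ up to $\varrho_\star=\sqrt{\varrho_b}$.

## 4 Lower Bounds

A learner is any randomized rule that maps the trajectory, $r$ and $\pi_b$ to a stationary policy. Both terms of Theorem 3.2 are necessary, even in finite MDPs.

**Theorem 4.1.** For each $\theta\in(0,1]$ there is $c_\theta>0$ with the following property. Let $S\ge5$, $C\ge144\cdot2^{1/\theta}$, $\tau\ge6$, $4\le H\le C\tau$, $\varepsilon\le1/200$, and
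$$n\le c_\theta\,SC\Big[\frac{H^{1/\theta}}{\varepsilon^2}+\Big(\frac{C\tau}{\varepsilon}\Big)^{1/\theta}\Big].$$
For every learner there are a communicating MDP with $S$ states and three actions, and a fully randomized $\pi_b$, such that:

- Assumption 1 holds, and an optimal policy is a $(C,\theta,H)$-target;
- given a stationary trajectory of length $n$, the output is more than $\varepsilon$-suboptimal from every state with probability at least $1/7$.

The slow rate also occurs under the hypotheses of Theorem 3.3.

**Proposition 4.2.** For each $\theta\in(0,1)$ there is a family of queueing networks that satisfy the hypotheses of Theorem 3.3 with this $\theta$ and common constants. For every learner and every $n$, some member of the family forces excess cost at least $c_\theta n^{-\theta}$ with probability at least $1/4$.

## 5 Conclusion

A single trajectory need not cover the state space. The trajectory of a geometrically stable, randomized policy is enough to learn a stable policy that competes with every geometrically stable deterministic policy. For $H\le C\tau$, Theorems 3.2 and 4.1 determine the required length up to logarithms. We leave open the optimal rate for $H>C\tau$, behavior policies with heavy-tailed return times, and model-free methods with the same guarantees.

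## A Omitted proofs in Section 2

### A.1 Proof of Lemma 2.1

Let $N_m(s)=\sum_{t<m}P_b^t(s,B)$.

(a) The strong Markov property at $T_B$ gives
$$m\,d(B)-W(s)\le N_m(s)\le d(B)\,\mathbb E_s(m-T_B)_++\max_BW.$$
Thus $d(B)\mathbb E_s\min\{T_B,m\}\le W(s)+\max_BW$. Let $m\to\infty$.

(b) For any $B$, the strong Markov property at $T_o$ gives $|N_m(s)-N_m(o)|\le\mathbb E_sT_o$. Averaging over $s\sim d$ gives $|m\,d(B)-N_m(o)|\le\mathbb E_dT_o$. Add the two bounds. ∎

### A.2 Proof of Lemma 2.2

Consider a policy that is geometrically stable at $o$ with exponent $\lambda$. Let $\mu$ be its stationary distribution on the class of $o$. Then $\mathbb P_\mu(T_o=j)=\mu(o)\mathbb P_o(T_o^+>j)$, so $\mathbb E_\mu e^{\lambda T_o}<\infty$. By Jensen's inequality, $s\mapsto\mathbb E_sT_o$ has an exponential moment under $\mu$.

For $\pi_b$, Lemma 2.1(b) and dominated convergence now give Assumption 1 for large $\tau$. For the deterministic policy $\pi$, the function
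$$u(s)=\mathbb E_s^\pi\sum_{t<T_o}\big(r(s_t,a_t)-J_\nu\big)$$
solves the Poisson equation and satisfies $|u(s)|\le\mathbb E^\pi_sT_o$. This gives condition 2.

A path with at most $m$ actions is at most $\alpha^{-m}$ times as likely under $\pi$ as under $\pi_b$. By the cycle formula for stationary distributions,
$$\nu(B)=\nu(o)\,\mathbb E^\pi_o\sum_{t<T_o^+}\mathbf 1_B(s_t,a_t)\le\frac{\alpha^{-m}d(B)}{d(o)}+\mathbb E^\pi_o(T_o^+-m)_+.$$
The last term is $O(e^{-\lambda m})$. Take $m=\lfloor\log(1/d(B))/(\lambda+\log(1/\alpha))\rfloor$, or let $m\to\infty$ if $d(B)=0$. Both terms are then $O(d(B)^\theta)$. ∎

### A.3 Proof of Lemma 2.3

For $s\in\mathcal R$ let $\phi(s)=\mathbb E_dT_s$, which is finite by Lemma 2.1(a). Put $\Delta=b/200$ and
$$F(z)=\sum_{x,y\in\mathcal R}d(x)P_b(x,y)\mathbf 1\{\phi(y)\le z<\phi(x)\}.$$
We have $\phi(x)-\phi(y)\le\mathbb E_yT_x$, and Kac's formula gives $\sum_yP_b(x,y)\mathbb E_yT_x=1/d(x)-1$. Therefore
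$$\int_0^\Delta F(z)\,dz\le\sum_{x,y}d(x)P_b(x,y)\min\{\Delta,\mathbb E_yT_x\}\le\sum_x\min\{\Delta d(x),1\}\le S_n.$$
Choose $z\in[\Delta/2,\Delta]$ with $F(z)\le2S_n/\Delta$, and let $G=\{\phi\le z\}$. This proves item 3.

For $s\in G$, Markov's inequality gives $bd(s)\ge\mathbb P_d(T_s<b)\ge1/2$. This proves item 1.

If $d(s)\ge1/n$, Lemma 2.1(a) and (1) give $\phi(s)\le2\tau\iota/d(s)$. Hence every $s\notin G$ has $d(s)\le800\tau\iota/b$, and (2) proves item 4.

For item 2, fix $s\in G$ and put $w(x)=d(s)\mathbb E_xT_s$. This function is in $L^2(d)$ by Lemma 2.1(a), and $P_bw-w=\mathbf 1_s-d(s)$. The number $N$ of visits to $s$ therefore satisfies
$$bd(s)-N=w(s_0)-w(s_b)+M,\qquad M=\sum_{t<b}\big(w(s_{t+1})-P_bw(s_t)\big).$$
Since $w(s)=0$, stationarity gives
$$\mathbb EM^2=b\,\mathbb E_d\big[w^2-(P_bw)^2\big]\le2b\,d(s)\,\mathbb E_dw=2b\,d(s)^2\phi(s).$$
So $\mathbb E(bd(s)-N)_+\le d(s)(\Delta+\sqrt{2b\Delta})=0.105\,bd(s)$. Markov's inequality gives $\mathbb P(N<bd(s)/2)\le0.21$. ∎

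### A.4 Proof of Lemma 2.4

For large $c$ we have $g\ge20\tau\iota$. A gap acts through the kernel $\bar P^k$, where $\bar P=g^{-1}\sum_{t<g}P_b^t$. On $Z=\{W\le g/4\}$, the rows of $\bar P$ are within $1/4$ of $d$ in total variation. Also $d(Z^c)\le3e^{-5\iota}$.

Start two $\bar P$-chains independently from $d$ and couple each step maximally. If $p_j$ is the probability that they differ after $j$ steps, then $p_{j+1}\le p_j/2+2d(Z^c)$. Hence
$$\sum_sd(s)\|\bar P^k(s,\cdot)-d\|_{\rm TV}\le2^{-k}+4d(Z^c)\le13e^{-5\iota}.$$
Every block ends at a state with law $d$. By the Markov property and induction, the $4k$ blocks are within total variation $13ne^{-5\iota}$ of independent stationary blocks. For independent blocks we bound three failure probabilities.

*Upper bound on the quotas.* A block count of $s$ exceeds $8bd(s)$ with probability at most $\min\{1/8,bd(s)\}$. So $\mathbb P(m(s)>8bd(s))\le4^k8^{-(k-1)}bd(s)$. The sum over $s$ is at most $n2^{-k}$.

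*Lower bound on the quotas.* For $s\in G$, Lemma 2.3 and Hoeffding's inequality give $\mathbb P(m(s)<bd(s)/2)\le e^{-k/4}$. There are at most $n$ such states.

*Filling the quotas.* Condition on the unordered collection of blocks, which visits at most $n$ states. For each such state, fix $k$ blocks with the largest counts. If its quota is unfilled, every block in the second half has count below $m(s)$, so these $k$ blocks all lie in the first half. This has probability at most $2^{-k}$.

The total is $13ne^{-5\iota}+2n2^{-k}+ne^{-k/4}\le\delta/2$. ∎

## B Omitted proofs in Section 3

Throughout, let
$$\kappa=100\beta/b,\qquad\omega(s,a)=\min\{1,\kappa/d(s,a)\}.$$
Then $1/n\le\kappa\le c\iota^2/n$.

### B.1 The event $\mathcal E$

**Lemma B.1.** For a fixed $h:\mathcal S\to[0,R]$ and $N\ge1$ i.i.d. samples, with probability at least $1-6e^{-\beta/4}$,
$$0\le P_{sa}h-\underline P_{sa}h\le5\sqrt{V_{sa}(h)\beta/N}+11R\beta/N.$$

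*Proof.* Put $x=\beta/(4N)$ and $D=|\widehat P_{sa}h-P_{sa}h|$, and write $V,\widehat V$ for the two variances. Apply Bernstein's inequality to $h$ and to $(h-P_{sa}h)^2$, and Hoeffding's inequality to $h$. With the stated probability,
$$D\le\sqrt{2Vx}+Rx,\qquad|\widehat V+D^2-V|\le V/2+2R^2x,\qquad D^2\le R^2x/2.$$
Thus $V\le2\widehat V+5R^2x$ and $\widehat V\le\frac32V+2R^2x$. It follows that $D\le2\sqrt{\widehat Vx}+5Rx$.

The penalty $\Pi=\min_{0<\lambda\le1/(2R)}(\lambda\widehat V+4x/\lambda)$ satisfies
$$2\sqrt{\widehat Vx}+6Rx\le\Pi\le4\sqrt{\widehat Vx}+16Rx.$$
Hence $D\le\Pi$, and $0\le P_{sa}h-\underline P_{sa}h\le2\Pi$. Substituting the bound on $\widehat V$ finishes the proof. ∎

Condition on the trajectory through block $2k$. Define all empirical quantities from the first $m(s)$ entries of the stacks, whether or not the quotas are filled.

Fix $(R,\rho)$, a state $s\in\mathcal S_0$ and a value $x\in\{0,1/n,\dots,R\}$. Replace the $s$-th coordinate of $\widehat{\mathbf T}$ by the constant $x$, and let $h^{s,x}$ be the greatest fixed point of the resulting operator. It does not depend on the stack at $s$.

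For $x=\hat h(s)$ we have $h^{s,x}=\hat h$. Indeed, $\hat h$ is a fixed point of the modified operator, so $\hat h\le h^{s,x}$. Monotonicity gives $h^{s,x}(s)=\widehat{\mathbf T}\hat h(s)\le\widehat{\mathbf T}h^{s,x}(s)$. Hence $h^{s,x}\le\widehat{\mathbf T}h^{s,x}$, and so $h^{s,x}\le\hat h$.

Let $\mathcal E$ be the event on which the following hold.

- The conclusions of Lemma 2.4 hold.
- Lemma B.1 holds at every available pair $(s,a)$, for all the functions $h^{s,x}$ and for the deterministic functions constructed in B.3, one for each $R$.
- Every pair with $s\in G$ and $d(s,a)\ge\kappa$ has at least $bd(s,a)/4$ samples.

The second item involves at most $16n^6$ applications of Lemma B.1. For $a\ne\bot$ we apply it conditionally on the actions in the stack. Given the quota bound $m(s)\ge bd(s)/2$, Chernoff's inequality shows that the third item fails with probability at most $ne^{-b\kappa/16}$. Hence $\mathbb P(\mathcal E)\ge1-\delta$.

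On $\mathcal E$ we have $d\ge1/n$ on $\mathcal S_0$. For every $(R,\rho)$ and every available pair,
$$d(s,a)\ge n^{-2},\qquad\underline P_{sa}\hat h\le P_{sa}\hat h.\tag{4}$$

### B.2 Proof of Proposition 3.1

The claims are immediate for the output $(\pi_b,0)$, so consider an accepted pair.

Since $m\le8bd$, we have $d(K)\ge1/32$. Let $t_K(s)=\mathbb E_sT_K$ and $\zeta=(t_K-L)_+$. Lemma 2.1(a) and (1) give $\zeta\le32(W-7\tau\iota)_+$. Hence $\mathbb E_d\zeta\le96\tau e^{-7\iota}\le n^{-3}$. By stationarity and (4), every available pair satisfies
$$P_{sa}\zeta\le\mathbb E_d\zeta/d(s,a)\le1/n.\tag{5}$$

If $0<\hat h(s)<L$, only $\bot$ is admissible at $s$. So whenever $\hat h(s)>0$, the action $a$ of $\hat\pi$ is a best admissible action, and (4) gives
$$\hat h(s)\le r(s,a)-\rho+P_{sa}\hat h.\tag{6}$$

Run $\hat\pi$ from a state of $\mathcal R$. The process stays in $\mathcal R$. Say that it becomes *lost* when it reaches $\{\hat h=0\}$, and ceases to be lost when it next reaches $K$. Define
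$$Z_t=\begin{cases}L-t_K(s_t)&\text{if lost at time }t,\\ \hat h(s_t)&\text{otherwise.}\end{cases}$$
While the process is lost it follows $\pi_b$, and $Z_{t+1}\ge L-t_K(s_{t+1})$. So $\mathbb E[Z_{t+1}\mid s_0,\dots,s_t]\ge Z_t+1$. When it is not lost, $Z_{t+1}\ge\hat h(s_{t+1})-\zeta(s_{t+1})$, and (5) and (6) apply. In both cases
$$\mathbb E\big[r(s_t,a_t)+Z_{t+1}-Z_t\mid s_0,\dots,s_t\big]\ge\rho-1/n.$$
Since $Z_t\le R$ and $Z_0$ is finite, summing over $t$ gives $J^{\hat\pi}\ge\rho-1/n$ on $\mathcal R$. Outside $\mathcal R$ the policy defers, so it reaches $\mathcal R$ almost surely. Fatou's lemma extends the bound to all states.

For the second claim, suppose the law of $s_t$ is at most $Md$ with $M\ge n^2$. Where $\hat\pi$ defers, $\mathbb P(s_t=s,a_t=a)\le Md(s,a)$. Where it does not, its action has $Md(s,a)\ge1$ by (4), so the same inequality holds. Stationarity of $d$ then shows that the law of $s_{t+1}$ is at most $Md$. The claim follows by induction. ∎

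### B.3 A population fixed point

Fix a power of two $R\in[300L,n]$ such that $\sigma:=4\kappa RS_n\le1/8$. Consider functions $h\in[0,R]^G$, extended by zero off $G$, and gains $\rho\in[-1,1]$. For $s\in G$ define
$$q(s,\bot)=r(s,\bot)-\rho+P_{s\bot}h-\frac{V_{s\bot}(h)}{4R}-\frac{2\kappa R}{d(s)}.$$
For actions $a\in\mathcal A$ with $d(s,a)\ge\kappa$, define
$$q(s,a)=r(s,a)-\rho+P_{sa}h-\sqrt{\omega(s,a)V_{sa}(h)}-R\,\omega(s,a).$$
Let $\Theta(x)=\min\{x,2x-2L\}$ and
$$\mathbf T_\rho h(s)=\operatorname{clip}_{[0,R]}\max\Big\{q(s,\bot),\ \max_{a\in\mathcal A:\,d(s,a)\ge\kappa}\Theta(q(s,a))\Big\}.$$
Let $\chi(h)=\mathbb E_d\operatorname{clip}_{[0,1]}(h/L-12)$. The set $G$ is finite, and the map
$$(h,\rho)\mapsto\Big(\mathbf T_\rho h,\ \operatorname{clip}_{[-1,1]}\big(\rho+\chi(h)-\tfrac12\big)\Big)$$
is continuous. By Brouwer's theorem it has a fixed point. Fix one for each $R$ and denote it by $(h,\rho)$. It depends on neither the data nor the target.

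Put $v=h-h^2/(4R)$. The transformation from $h$ to $v$ is concave with slope in $[1/2,1]$, and $3h/4\le v\le h$. Define
$$\xi(s)=\begin{cases}2\kappa R/d(s),&s\in G,\\ R\,P_b(s,G),&s\notin G.\end{cases}$$
Lemma 2.3 gives $\mathbb E_d\xi\le3\kappa RS_n$ and $d(G^c)\le\kappa RS_n$. In particular, $\mathbb E_d\xi+1/n\le\sigma$.

**Lemma B.2.** We have $P_bv-v\le1+\xi$ everywhere, and $d(h>12L)\ge1/2$. If $\rho<1$, then also $d(h<13L)\ge1/2$.

*Proof.* Suppose $s\in G$ and $h(s)<R$. Then $h(s)\ge q(s,\bot)$, so $P_bh-h\le\rho+V_{s\bot}(h)/(4R)+\xi$ at $s$. Expanding the square in $v$ gives
$$P_bv-v\le\Big(1-\frac h{2R}\Big)(P_bh-h)-\frac{V_{s\bot}(h)}{4R}\le\Big(1-\frac h{2R}\Big)\rho+\xi.$$
If $h(s)=R$, then $P_bv-v\le0$. If $s\notin G$, then $P_bv-v\le\xi$. This proves the first claim.

Suppose $\rho=-1$. The fixed-point equation forces $\chi(h)\le1/2$. However, averaging the three inequalities under $d$ gives $\frac12d(G\cap\{h<R\})\le\mathbb E_d\xi$. Then $d(h<R)\le2\sigma\le1/4$, so $\chi(h)\ge3/4$, a contradiction.

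Hence $\rho>-1$. The fixed-point equation now gives $\chi(h)\ge1/2$, with equality if $\rho<1$. The remaining claims follow. ∎

**Lemma B.3.** On $\mathcal E$, $\hat\rho\ge\rho-1/n$.

*Proof.* We may assume $\rho\ge0$. Round $h$ and $\rho$ down to multiples of $1/n$, obtaining $h'$ and $\rho'$.

Every pair for which $q$ is defined is available and has at least $bd(s,a)/4$ samples. Lemma B.1 and the Lipschitz property give
$$\underline P_{sa}h'\ge\underline P_{sa}h-\frac1n\ge P_{sa}h-\sqrt{\frac{\kappa V_{sa}(h)}{d(s,a)}}-\frac{\kappa R}{d(s,a)}.$$
So $\hat q_{h'}\ge q$ at the parameters $(R,\rho')$. For $\bot$ this uses $\sqrt{\kappa V/d}\le V/(4R)+\kappa R/d$.

If $\Theta(q(s,a))>0$, then $q(s,a)>L$, so $a$ is admissible. Also $\Theta(x)\le x$. It follows that $h'\le\widehat{\mathbf T}h'$, and hence $h'\le\hat h$. Thus $K$ contains $\{h>12L\}$, which is a subset of $G$ of mass at least $1/2$. Its quotas sum to at least $b/4$, so $(R,\rho')$ is accepted. ∎

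**Lemma B.4.** We have $d(h<2L)\le\sigma$. If $\rho<1$, then also $d(h\ge R/4)\le6L/R$.

*Proof.* We first show that, for $y>0$,
$$y\,d(v\ge y)\ge L\quad\Longrightarrow\quad d(v\le y/4)\le\sigma.\tag{7}$$
Let $B=\{v\ge y\}\subseteq G$ and $j=\lceil4\tau\iota/d(B)\rceil$. The hypothesis gives $j\le y/8$. If $W(s)\le\tau\iota$, Lemma 2.1(a) gives $\mathbb P_s(T_B\le j)\ge1/2$. Optional stopping and Lemma B.2 then give
$$y/2\le\mathbb E_sv(s_{T_B\wedge j})\le v(s)+j+\mathbb E_s\sum_{t<j}\xi(s_t).$$
If also $v(s)\le y/4$, the last expectation is at least $j$. Its average over $s\sim d$ is $j\,\mathbb E_d\xi$. Markov's inequality and (1) give $d(v\le y/4)\le\mathbb E_d\xi+1/n$, which proves (7).

For $y=9L$, Lemma B.2 gives $d(v\ge y)\ge1/2$. So (7) yields $d(h<2L)\le\sigma$.

Now let $\rho<1$ and $y=3R/16\ge52L$. Lemma B.2 gives $d(v\le y/4)\ge1/2>\sigma$. By (7), $d(h\ge R/4)\le d(v\ge y)<L/y\le6L/R$. ∎

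Call a transition $s\to s'$ a *crossing* if exactly one of $h(s),h(s')$ is below $2L$. Define $\tilde h=\max\{h,2L\}$ and
$$e(s,a)=2\cdot\mathbf 1\{h(s)<2L\}+\sum_{s'}P(s'|s,a)\,|h(s')-2L|\,\mathbf 1\{\text{crossing}\}.$$
Then $0\le e\le2R$. The function $e$ measures the loss caused by the threshold.

**Lemma B.5.** We have $\mathbb E_de\le6\sigma$. Moreover, whenever $d(s,a)>0$ and $h(s)<R$,
$$r(s,a)-\rho+P_{sa}\tilde h-\tilde h(s)\le\sqrt{\omega V_{sa}(\tilde h)}+2R\omega+2e,\tag{8}$$
where $\omega$ and $e$ are evaluated at $(s,a)$.

*Proof.* Let $y$ be the value of $v$ that corresponds to $h=2L$. Checking four cases gives the discrete Tanaka identity
$$(y-v(s'))_+-(y-v(s))_+=-\big(v(s')-v(s)\big)\mathbf 1\{v(s)<y\}+|v(s')-y|\,\mathbf 1\{\text{crossing}\}.$$
The left side has mean zero under a stationary behavior transition. By Lemmas B.2 and B.4,
$$\mathbb E_d\big[|v(s')-y|;\,\text{crossing}\big]=\mathbb E_d\big[P_bv-v;\,h<2L\big]\le2\sigma.$$
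Since $|h-2L|\le2|v-y|$, we get $\mathbb E_de\le2\sigma+4\sigma$.

We prove (8) in three cases.

- If $h(s)<2L$, the left side is at most $2+P_{sa}(h-2L)_+=e$.
- If $\omega=1$, the left side is at most $2+R\le2R\omega$.
- Otherwise $s\in G$, $q(s,a)$ is defined, and $\Theta(q(s,a))\le h(s)$. Since $h(s)\ge2L$, this implies $q(s,a)\le h(s)$. In this case $P_{sa}\tilde h=P_{sa}h+e$ and $\sqrt{V_{sa}(h)}\le\sqrt{V_{sa}(\tilde h)}+\sqrt{2Le}$. Finally, $\sqrt{2Le\,\omega}\le e+R\omega$, which gives (8). ∎

### B.4 Proof of Theorem 3.2

The first inequality is Proposition 3.1. For the second, fix a target and put
$$\eta=12C\kappa S_n,\qquad\bar H=3H\iota.$$
Let $R$ be the least power of two that is at least $8\bar H+300\cdot2^{1/\theta}CL$.

If $R\eta^\theta>1/4$, the claimed bound is trivial for large $c$. Otherwise $R\eta\le1/4$, so $H\le R\le n$ and $\sigma\le1/8$. We may therefore use the fixed point $(h,\rho)$ of B.3. By Lemma B.3 it suffices to bound $J_\nu-\rho$, and we may assume $\rho<J_\nu\le1$.

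**Step 1: truncating the bias.** Let $\bar u=\operatorname{clip}_{[-\bar H,\bar H]}u$, extended by zero off the support of $\nu$. Define
$$\Delta(s,a)=r(s,a)+P_{sa}\bar u-\bar u(s)-J_\nu.$$
Stationarity of $\nu$ gives $\mathbb E_\nu|\Delta|\le2\mathbb E_\nu|u-\bar u|\le6He^{-3\iota}\le1/n$. It also gives
$$\mathbb E_\nu V(\bar u)=\mathbb E_\nu\big[\bar u^2-(P\bar u)^2\big]\le2\bar H\,\mathbb E_\nu|\bar u-P\bar u|\le4\bar H.\tag{9}$$
Pointwise, $V(\bar u)\le\bar H^2$.

**Step 2: comparing gains.** Let $f=\tilde h-\bar u+\bar H$, so that $h\le f\le2R$. Let $\psi=(1-f/R)_+$, which vanishes where $h=R$.

If $h(s)<R/4$, then $\psi(s)\ge1/2$. By Lemma B.4 and the choice of $R$, $\nu(h\ge R/4)\le(6CL/R)^\theta\le1/2$. Hence $\mathbb E_\nu\psi\ge1/4$.

We have $\sqrt{\omega V(\tilde h)}\le\sqrt{\omega V(\bar u)}+V(f)/(4R)+R\omega$. So on the support of $\nu$, wherever $\psi>0$, inequality (8) gives
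$$J_\nu-\rho\le\Big[f-Pf+\frac{V(f)}{4R}\Big]+\sqrt{\omega V(\bar u)}+3R\omega+2e+|\Delta|.\tag{10}$$

Let $\Psi(x)=(R-x)_+^2/(2R)$. For $x,y\in[0,2R]$,
$$\Psi(y)-\Psi(x)\ge\Big(1-\frac xR\Big)_+\Big(x-y+\frac{(y-x)^2}{4R}\Big).$$
This is clear for $x\ge R$, and it follows by expansion when $x,y\le R$. If $x<R<y$, the left side equals $-(1-x/R)(R-x)/2$, while the right side is at most $-(1-x/R)(y-x)/2$.

Take $x=f(s)$ and $y=f(s')$, and average over a stationary transition of the target. The left side has mean zero. Hence $\psi$ times the bracket in (10) has nonpositive mean under $\nu$. Multiplying (10) by $\psi\in[0,1]$ and averaging gives
$$\tfrac14(J_\nu-\rho)\le\mathbb E_\nu\sqrt{\omega V(\bar u)}+3R\,\mathbb E_\nu\omega+2\,\mathbb E_\nu e+1/n.\tag{11}$$

**Step 3: using coverage.** The target is deterministic, so (2) gives
$$\mathbb E_d\big[\omega\mathbf 1_{\operatorname{supp}\nu}\big]\le\sum_s\min\{d(s),\kappa\}\le\kappa S_n.\tag{12}$$
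By (3), $\mathbb E_\nu\omega\le\eta^\theta$. Applying (3) to $e/(2R)$ and using Lemma B.5 gives $\mathbb E_\nu e\le2R\eta^\theta$.

Since $\omega\ge1/n$, the support of $\nu$ splits into at most $1+\log_2n$ sets
$$A_j=\operatorname{supp}\nu\cap\{2^{-j-1}<\omega\le2^{-j}\}.$$
By (12) and coverage, $p_j:=\nu(A_j)\le(2^{j+1}\eta)^\theta$. Let $\gamma=\min\{1,1/(2\theta)\}$, so that $\gamma\in[1/2,1]$ and $\gamma\theta\le1/2$. The pointwise variance bound, (9) and the Cauchy–Schwarz inequality give
$$\mathbb E_\nu\big[\sqrt{\omega V(\bar u)};A_j\big]\le2^{-j/2}\min\Big\{\bar Hp_j,\sqrt{4\bar Hp_j}\Big\}\le2^{-j/2}(4\bar Hp_j)^\gamma\le6(\bar H\eta^\theta)^\gamma.$$
Substituting in (11),
$$J_\nu-\rho\le24(1+\log_2n)(\bar H\eta^\theta)^\gamma+28R\eta^\theta+4/n.$$
Finally, put $x=CS_n/n$. We have $\eta\le c\iota^2x$ and $R\le c\,2^{1/\theta}\iota(H+C\tau)$. Also $(Hx^\theta)^\gamma\le\sqrt{H^{1/\theta}x}+Hx^\theta$. The theorem follows. ∎

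### B.5 Proof of Theorem 3.3

By Lemma 2.2, Assumption 1 holds with $\tau=\log n$ for large $n$. The same lemma shows that $\pi^\star$ is a $(C,\theta,H)$-target with constants that do not depend on $n$.

Jumps are bounded, so $\|s\|$ is at most a constant multiple of the time needed to reach $0$. By A.2, $\mathbb E_de^{\lambda\|s\|}<\infty$ for some $\lambda>0$. Hence $S_n=O(\log^pn)$ and $n^2\,\mathbb E_d(\ell-B_n)_+=O(1/n)$. Also $B_n$ is polylogarithmic in $n$.

From the initial state $0$, the conclusions of Proposition 3.1 and Theorem 3.2 fail with probability at most $n^{-2}/d(0)$. This is at most $1/n$ for large $n$. When they hold, the law of $(s_t,a_t)$ under $\hat\pi$ is at most $n^2d$ at all times. This gives the exponential moment bound, and also
$$\bar\ell(\hat\pi)\le B_n\big(1-J^{\hat\pi}(0)\big)+n^2\,\mathbb E_d(\ell-B_n)_+.$$
Since $\bar\ell(\pi^\star)\ge B_n(1-J_\nu)$, Theorem 3.2 completes the proof. ∎

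## C Omitted proofs in Section 4

### C.1 Proof of Theorem 4.1

Put $c_0=C/(144\cdot2^{1/\theta})\ge1$, $\epsilon=49\varepsilon\le1/4$ and $M=S-4$. We use one family of MDPs for each term.

- Family A has $D=\min\{H,c_0\tau\}\ge4$, $t=\min\{\tau/2,D\}$ and $p=1/D$.
- Family B has $t=\tau/2$ and $p=\epsilon/(c_0t)$.

In both, set $q=1/(4c_0t)$. Then $t\ge3$ and $p\le1/t$. In family A, also $q\le1/D$.

**Construction.** The states are $z,x,y,w,1,\dots,M$ and the actions are $0,1,2$. The reward is $1$ at $x$ and $0$ elsewhere. At $z$, every action moves to $x$ with probability $q$, moves to $y$ with probability $q$, and otherwise stays. At every other state, action $2$ moves to $z$. Actions $0$ and $1$ act as follows.

- At $x$, move to $w$ with probability $p$ and otherwise stay.
- At $y$, move to $x$ with probability $p$ and otherwise stay.
- At $w$, move to a uniformly random state $i\in\{1,\dots,M\}$.
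- Each $i$ has a hidden correct action $a_i\in\{0,1\}$. In family A, action $a$ moves to $y$ with probability $1/2+\epsilon\mathbf 1\{a\ne a_i\}$, and otherwise to $x$. In family B, action $a_i$ moves to $x$ and the other moves to $z$.

The behavior policy is uniform at $z$ and at each $i$. At $x$ and $y$ it plays action $2$ with probability $1/t$, and the other two actions equally often. At $w$ it plays each of $0$ and $1$ with probability $p^{1/\theta-1}/4$. The target plays $a_i$ at $i$ and action $0$ elsewhere. The kernel $P_b$ does not depend on the hidden actions.

**Parameters.** Every state other than $z$ moves to $z$ with probability at least $1/t$ under $\pi_b$. Lemma 2.1(b) gives $W\le2t\le\tau$, so Assumption 1 holds.

Flow balance at $z$ gives $1-d(z)\le2qt=1/(2c_0)$. Each of $x$ and $y$ receives flow at least $q/2$ and is left with probability at most $2/t$. So both have mass at least $1/(16c_0)$. Consequently
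$$d(x,0),\,d(y,0)\ge\frac1{48c_0},\qquad d(w,0)\ge\frac{p^{1/\theta}}{96c_0},\qquad d(i,a_i)\ge\frac{p^{1/\theta}}{144c_0M},\qquad d(i)\le\frac{p^{1/\theta}}{4c_0M}.$$
The target has $\nu(w)\le p$ and $\nu(i)\le p/M$. We check coverage for $B\subseteq\operatorname{supp}\nu$.

- If $B$ contains $(x,0)$ or $(y,0)$, then $Cd(B)\ge1$.
- Otherwise, if $B$ contains $(w,0)$, then $\nu(B)\le2p\le(Cd(B))^\theta$.
- Otherwise $B$ is a fraction $f$ of the pairs $(i,a_i)$, and $\nu(B)\le fp\le(fp^{1/\theta})^\theta\le(Cd(B))^\theta$.

From any state in its support, the target reaches $x$ in expected time at most $H$. Condition 2 follows as in A.2.

**Loss of a policy.** Let $\ell_0=D/2$ in family A and $\ell_0=0$ in family B. The target's mean return time to $x$ is $E^\star=1+p(2+\ell_0)\le2$.

In family A, every policy needs expected time at least $D$ to reach $x$ from $y$ or $z$. In family B, it needs at least $1/(2q)=2\epsilon/p$ from $z$. In both families the time from $z$ is therefore at least $1+\ell_0+\epsilon/p$.

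For a policy $\pi$, let $\mathrm{err}=M^{-1}\sum_i(1-\pi(a_i|i))$. After the step at $i$, the expected remaining time to $x$ is at least $\ell_0$. It is at least $\ell_0+\epsilon/p$ if the action was not $a_i$. Hence the expected time from $w$ to $x$ is at least $2+\ell_0+\mathrm{err}\cdot\epsilon/p$, whichever action is used at $w$. Likewise, the mean return time to $x$ is at least $E^\star+\epsilon\cdot\mathrm{err}$. So the target is optimal, and from every state
$$J^\star-J^\pi\ge\frac1{E^\star}-\frac1{E^\star+\epsilon\cdot\mathrm{err}}\ge\frac{\epsilon\cdot\mathrm{err}}6.$$

**Information.** Draw the hidden actions independently and uniformly, and consider flipping one $a_i$. In family A, the two laws of the trajectory have Kullback–Leibler divergence at most $6nd(i)\epsilon^2$. In family B, their total variation distance is at most $nd(i)$. Using Pinsker's inequality for family A, the distance is at most $1/2$ provided that
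$$n\le\frac{c_0MD^{1/\theta}}{3\epsilon^2}\quad\text{(family A)},\qquad n\le2c_0M\Big(\frac{c_0\tau}{2\epsilon}\Big)^{1/\theta}\quad\text{(family B)}.$$
Since $H\le C\tau$, we have $D\ge Hc_0/C$. So for small $c_\theta$, at least one of these conditions holds. In that family every learner has $\mathbb E[1-\hat\pi(a_i|i)]\ge1/4$ for each $i$. Hence $\mathbb P(\mathrm{err}\ge1/8)\ge1/7$. On this event the loss is at least $\epsilon/48>\varepsilon$. Some fixed choice of the hidden actions attains this probability. ∎

### C.2 Proof of Proposition 4.2

Choose $\varrho\in(0,1)$ with $\varrho=(\varrho/2)^\theta$. The state space is $\mathbb N\times\{0,1,2\}$, there are two actions, and $\pi_b$ is uniform.

At $(j,0)$, a hidden correct action moves to $(j+1,0)$ with probability $\varrho$ and otherwise to $(j,1)$. The other action moves to $(j,2)$. For $i\in\{1,2\}$, both actions move $(j,i)$ to $(j-1,i)$ if $j\ge1$, and move $(0,i)$ to $(0,0)$. The cost is $1$ at the states $(j,2)$ and $0$ elsewhere.

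Every policy is geometrically stable at the origin, with mean cycle length at most $2/(1-\varrho)$. The policy that always plays correctly has cost zero. Pairs at level $j$ have mass of order $(\varrho/2)^j$ under $d$ and $O(\varrho^j)$ under this policy. Considering the lowest level that a set $B$ meets gives $\nu(B)=O(d(B)^\theta)$.

Draw the correct actions independently and uniformly. Let $j$ be the least integer with $n(\varrho/2)^j\le1/2$. With probability at least $1/2$, the trajectory never reaches $(j,0)$. So with probability at least $1/4$, the output gives probability at most $1/2$ to the correct action there.

In that case each cycle contains a wrong action with probability at least $\varrho^j/2\ge\frac12(\varrho/(4n))^\theta$, and such a cycle costs at least $1$. By the renewal-reward theorem, the average cost is at least $c_\theta n^{-\theta}$. Some fixed choice of the correct actions attains this probability. ∎
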